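# Functional instrumental variable estimation with an unregularized weighting operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized instrumental variable estimator of the functional linear model is regularized twice, once for the slope and once for the inverse of the weighting operator. This paper asks whether the second regularization is needed. We weight the moments by the Moore–Penrose inverse of the power $\delta<1$ of the sample covariance of the instruments. Under fourth moment conditions, the estimator is consistent whatever the spectrum of that covariance. Under the trace and smoothness conditions of Florens and Van Bellegem, it attains their rate $n^{-\beta/(\beta+1-\gamma)}$ in probability for $\beta\le2$ and $\gamma\le1$, provided that $\beta\ge2\gamma$ or that the weighted operator has dense range. In a diagonal model with polynomial spectra and limited smoothness, we find the exact worst-case rate for every $\delta<1$. It is minimax up to an explicit threshold, which lies beyond the trace condition. Past the threshold it is polynomially slower, however the penalty is chosen. We also give a central limit theorem and partial results for weights built from residuals.

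**Keywords:** functional data, instrumental variable, weighting operator, many instruments, implicit regularization.

**JEL Classification:** Primary C26; secondary C14

## 1 Introduction

When the instruments of a regression are curves, there are more moment conditions than observations. The basic example is the functional linear model

$$y=\langle z,\varphi\rangle+u,\qquad \mathbb E(uw)=0,\tag{1.1}$$

in which the covariate $z$ and the instrument $w$ take values in Hilbert spaces. Florens and Van Bellegem (2015), hereafter FVB, estimate $\varphi$ by penalized least squares. They extend the Generalized Method of Moments to (1.1) by weighting the sample moments with the inverse of an operator, typically a power $\delta$ of their covariance. The value $\delta=0$ means no weighting, and $\delta=1$ is the efficient weight of Hansen (1982). The estimator has two tuning parameters. The first, $\alpha$, penalizes the slope. The second, $\rho$, regularizes the inverse of the estimated weight, and the risk bound of FVB diverges when $\rho$ tends to zero. The present paper asks what happens if we set $\rho=0$.

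Regularizing the weight is standard practice. It is done for a continuum of moments (Carrasco & Florens, 2000), for many instruments (Carrasco, 2012), in functional two-stage least squares (Seong & Seo, 2021) and in kernel instrumental regression (Meunier, Li, Christensen, & Gretton, 2024; Baquet & Van Bever, 2026). The usual alternative is not to weight at all (Babii, 2022). Satchachai and Schmidt (2008) warn against the generalized inverse of a singular weighting matrix. Indeed, with $\delta=1$ and linearly independent instruments, unregularized two-stage least squares is ordinary least squares.

We show that this collapse is confined to the endpoint. Suppose the weight is built from the sample covariance of $w$, and that fourth moment conditions hold. For every $\delta<1$, the estimator with $\rho=0$ is then consistent. It differs from an oracle, which knows the weight and the operator of the inverse problem, by a remainder that we bound explicitly. No operators need to commute. Under the trace and smoothness conditions of FVB, this gives their rate over a wider range of indices than their theorem for $\rho>0$. Our bounds hold in probability, whereas theirs are stated in mean square.

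We also determine how far the weighting can be pushed. FVB prove that their rate does not depend on $\delta$ when the operators share their eigenfunctions. In a diagonal model with polynomial spectra, we show that this invariance survives without regularization up to a sharp threshold $\delta^*<1$, and we compute the rate beyond it. The threshold lies in a region where, for Gaussian instruments, the criterion based on the *true* weight is infinite.

The mechanism has antecedents. That small sample eigenvalues can act as a ridge is the idea behind benign overfitting (Bartlett, Long, Lugosi, & Tsigler, 2020). Tsuda and Imaizumi (2023) study it under endogeneity, for an interpolating estimator that does not use the instruments. Fractional powers of the forward operator serve as residual weights in deterministic inverse problems (Hochstenbach & Reichel, 2011). The cost that we find is a form of the many-instrument bias (Bekker, 1994). We know of no earlier analysis of an unregularized fractional power of an estimated covariance as a weight.

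Section 2 defines the estimator and derives its convergence. Section 3 gives the threshold and a Central Limit Theorem. Section 4 considers weights built from residuals. The longer proofs are in the appendix. Numbered results of FVB refer to their discussion paper version.

## 2 The functional model and the estimator with an unregularized weight

### 2.1 Definition of the estimator

We write $f\otimes g$ for the operator $\langle g,\cdot\rangle f$, $\mathbb E_n$ for the sample mean and $\preceq$ for the order of self-adjoint operators. The model is described by two assumptions.

**Assumption 1.** *The observations $(y_i,z_i,w_i)$, $i=1,\dots,n$, are independent copies of $(y,z,w)$, which satisfies (1.1). The variables $z$ and $w$ take values in real separable Hilbert spaces $\mathcal F$ and $\mathcal W$, and $T=\mathbb E(w\otimes z)$ is injective.*

Let $\Sigma=\mathbb E(w\otimes w)$ and $\Omega=\mathbb E(u^2w\otimes w)$. Under homoskedasticity they are proportional. Restricting $\mathcal W$ if necessary, we take $\Sigma$ injective, with eigenvalues $\omega_j$ and eigenfunctions $e_j$.

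**Assumption 2.** *For some $\kappa\ge1$, we have $\mathbb Eu^4\le\kappa^2$, $\mathbb E\|z\|^4\le\kappa^2$, $\operatorname{tr}\Sigma\le\kappa$, $\|\varphi\|^2\le\kappa$, and $\mathbb E\langle w,h\rangle^4\le\kappa^2\langle\Sigma h,h\rangle^2$ for all $h\in\mathcal W$.*

The last condition bounds the kurtosis of the instruments. It holds for every Gaussian process.

Equip $\mathbb R^n$ with the inner product $n^{-1}\sum_i a_ib_i$. Let $Y=(y_i)$, $U=(u_i)$, $K_nf=(\langle z_i,f\rangle)_i$ and $W_nh=(\langle w_i,h\rangle)_i$. Put $T_n=W_n^*K_n$, $r_n=W_n^*Y$, $\varepsilon_n=W_n^*U$ and $\Sigma_n=W_n^*W_n$. For $0\le\delta<1$ and $\alpha=\alpha_n>0$, we study

$$\hat\varphi=\arg\min_{f\in\mathcal F}\ \|\Sigma_n^{-\delta/2}(r_n-T_nf)\|^2+\alpha\|f\|^2.\tag{2.1}$$

Negative powers of sample operators are Moore–Penrose inverses. Thus $\hat\varphi$ is the limit, as $\rho\downarrow0$, of the generalized estimator of FVB with $H_n=\Sigma_n^\delta$.

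The weight never has to be inverted in practice. Let $G=W_nW_n^*$ be the matrix with entries $\langle w_i,w_j\rangle/n$, let $Q=G^{1-\delta}$, and write $\|D\|_Q^2=\langle D,QD\rangle$ for $D\in\mathbb R^n$. The first term of (2.1) equals $\|Y-K_nf\|_Q^2$, so that

$$\hat\varphi=K_n^*(\alpha I+QK_nK_n^*)^{-1}QY.\tag{2.2}$$

This is the unweighted estimator, with the Gram matrix of the instruments replaced by a positive power of itself.

### 2.2 Asymptotic convergence

We first define the oracle. The variables $\omega_j^{-1/2}\langle w,e_j\rangle$ are orthonormal, so Bessel's inequality gives $T=\Sigma^{1/2}\Gamma$ with $\operatorname{tr}\Gamma^*\Gamma\le\kappa$. The following objects are therefore well defined, the series converging in mean square:

$$S=\Sigma^{-\delta/2}T=\Sigma^{(1-\delta)/2}\Gamma,\qquad A=S^*S,\qquad x=\sum_j\omega_j^{-\delta}\langle w,e_j\rangle T^*e_j.$$

The variable $x$ is the weighted instrument. It satisfies $\mathbb E(ux)=0$, $\mathbb E(x\otimes z)=A$ and $\mathbb E(x\otimes x)=S^*\Sigma^{1-\delta}S$. The oracle is $\varphi_\alpha+L_n$, where

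$$\varphi_\alpha=(\alpha+A)^{-1}A\varphi,\qquad L_n=(\alpha+A)^{-1}\mathbb E_n(ux).$$

Its bias is measured by $B_\alpha=\langle\varphi,\varphi-\varphi_\alpha\rangle$. Its variance satisfies $\mathbb E\|L_n\|^2\le\kappa^2V_n$, with

$$V_n=n^{-1}\mathbb E\|(\alpha+A)^{-1}x\|^2=n^{-1}\operatorname{tr}\{\Sigma^{1-\delta}SS^*(\alpha+SS^*)^{-2}\}.$$

Two further quantities describe the effect of estimating the operators. With $M_\rho=TT^*+\alpha(\Sigma+\rho)^\delta$, let

$$\tau_n=\inf_{\rho>0}\Big[\rho^{1-\delta}+\frac{\operatorname{tr}\{\Sigma(\Sigma+\rho)^{-\delta}\}}n\Big],\qquad v_n=\inf_{\rho>0}\Big[\frac{\rho^{1-\delta}}\alpha+\frac{\operatorname{tr}(\Sigma M_\rho^{-1})}n\Big].$$

Here $\rho$ is only a variable of the analysis. Taking $\rho=\kappa/n$ or $\rho\downarrow0$, and using $M_\rho\succeq\Sigma^{\delta/2}(\alpha+SS^*)\Sigma^{\delta/2}$, we get

$$\tau_n\le\min\Big\{2\Big(\frac\kappa n\Big)^{1-\delta},\frac{\operatorname{tr}\Sigma^{1-\delta}}n\Big\},\qquad v_n\le\min\Big\{\frac{\tau_n}\alpha,\frac{\operatorname{tr}\{\Sigma^{1-\delta}(\alpha+SS^*)^{-1}\}}n\Big\}.\tag{2.3}$$

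**Theorem 2.1.** *Let Assumptions 1 and 2 hold, let $0\le\delta<1$, and suppose that $v_n\to0$. Then*

$$\|\hat\varphi-\varphi\|^2+\alpha^{-1}\|Y-K_n\hat\varphi\|_Q^2=O_p(B_\alpha+v_n),\tag{2.4}$$

$$\|\hat\varphi-\varphi_\alpha-L_n\|^2=O_p\Big(\frac{\tau_n}{\alpha}(B_\alpha+v_n)\Big).\tag{2.5}$$

*Both bounds remain valid if the distribution changes with $n$ while $\kappa$ is fixed.*

Since $B_\alpha\le\|\varphi\|\,\|\varphi-\varphi_\alpha\|$, it follows that when $\tau_n/\alpha\to0$,

$$\|\hat\varphi-\varphi\|^2=O_p\big(\|\varphi_\alpha-\varphi\|^2+V_n+\tau_n^2/\alpha^2\big).\tag{2.6}$$

The first two terms belong to the oracle. The third bounds the whole cost of estimating $T$ and the weight. Because $A$ is injective, $B_\alpha\to0$ as $\alpha\to0$, and (2.3) gives consistency with no condition on the spectrum.

**Corollary 2.1.** *Under Assumptions 1 and 2, if $0\le\delta<1$, $\alpha\to0$ and $n^{1-\delta}\alpha\to\infty$, then $\|\hat\varphi-\varphi\|\to0$ in probability.*

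To obtain a rate we use the indices of FVB. Let $\lambda_j>0$ be the singular values of $S$, and let $\psi_j\in\mathcal W$ be the corresponding left singular functions.

**Assumption 3.** *We have $\operatorname{tr}\Sigma^{1-\delta}<\infty$. For some $0<\beta\le2$ and $0\le\gamma\le1$, we have $\varphi\in\operatorname{Range}(A^{\beta/2})$ and $\sum_j\lambda_j^{-2\gamma}\langle\Sigma^{1-\delta}\psi_j,\psi_j\rangle<\infty$.*

When $\Omega$ lies between two positive multiples of $\Sigma$, these are the trace condition in Assumption 7 of FVB and their Assumptions 8 and 9, written for $H=\Sigma^\delta$.

**Corollary 2.2.** *Let Assumptions 1 to 3 hold with $0\le\delta<1$. Suppose that $\beta\ge2\gamma$ or that $S$ has dense range. With $\alpha=n^{-1/(\beta+1-\gamma)}$,*

$$\|\hat\varphi-\varphi\|^2=O_p\big(n^{-\beta/(\beta+1-\gamma)}\big).$$

*Proof.* The spectral decomposition gives $\|\varphi_\alpha-\varphi\|^2=O(\alpha^\beta)$, $B_\alpha=O(\alpha^{\min(\beta,1)})$ and $V_n=O(\alpha^{\gamma-1}/n)=O(\alpha^\beta)$. Also $\tau_n=O(1/n)$. If $\beta\ge2\gamma$, then $\tau_n/\alpha=O(\alpha^{\beta-\gamma})=O(\alpha^{\beta/2})$ and (2.6) applies.

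If $S$ has dense range, the $\psi_j$ form a basis, and (2.3) gives $v_n=O(\alpha^{\gamma-1}/n)=O(\alpha^\beta)$. For $\beta\le1$ we use (2.4). For $\beta>1$ the remainder in (2.5) is $O_p(1/n)$, and $1/n\le\alpha^\beta$. ∎

### 2.3 A discussion on the role of the weight

Two facts explain Theorem 2.1. The first is the concavity inequality $\mathbb E\Sigma_n^\delta\preceq\Sigma^\delta$, which controls the bias without requiring $\Sigma_n^{-\delta}$ to approach $\Sigma^{-\delta}$. The second is the scalar inequality $\lambda^{1-\delta}\le\lambda(\lambda+\rho)^{-\delta}+\rho^{1-\delta}$. Applied to $G$, it gives

$$\|D\|_Q^2\le\|(\Sigma_n+\rho)^{-\delta/2}W_n^*D\|^2+\rho^{1-\delta}\|D\|^2\qquad(D\in\mathbb R^n,\ \rho>0).\tag{2.7}$$

The unregularized criterion thus exceeds a regularized one by at most a small multiple of the least squares criterion. This holds for every $\rho$, so the bound can use the best one. The quantity $\tau_n$ plays the part of the number of instruments divided by $n$.

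Corollary 2.2 also extends the known range of indices. Even if the operators are estimated at the parametric rate, the side condition in Corollary 4.1 of FVB forces $\beta>1+3\gamma$. For the unweighted estimator, their Corollary 2.1 forces $\beta\ge1+\gamma$. Each of these implies $\beta\ge2\gamma$, and with dense range we need no relation between $\beta$ and $\gamma$. Their Assumption 10 and their rate condition on the estimated weight are not used.

## 3 Invariance of the convergence rate and inference

### 3.1 The threshold for invariance

We now let $\delta$ approach one in a model where the rate can be computed exactly.

**Assumption 4 (Polynomial setting).** *We have $\mathcal F=\mathcal W=\ell^2$ with canonical basis $(e_j)$. For some $a,b>1/2$ and $0<p\le2a$,*

$$\Sigma e_j=j^{-2b}e_j,\qquad Te_j=j^{-a-b}e_j,\qquad\sum_jj^{2p}\langle\varphi,e_j\rangle^2\le1.$$

The condition $a>1/2$ is forced by $\mathbb E\|z\|^2<\infty$. The condition $p\le2a$ rules out the saturation of Tikhonov regularization. Let $\mathcal P$ be the set of distributions satisfying Assumptions 1, 2 and 4, with $\kappa$ fixed and large enough in terms of $a$ and $b$.

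**Theorem 3.1.** *Let $0\le\delta<1$, put $s=2b(1-\delta)$, and define*

$$r(\delta)=\min\Big\{\frac{2p}{2p+2a+1},\ \frac{2ps}{p+2a+s}\Big\}.$$

*(i) For a suitable deterministic $\alpha_n$, $\|\hat\varphi-\varphi\|^2=O_p(n^{-r(\delta)})$ uniformly over $\mathcal P$.*

*(ii) There is $c>0$ such that, for every choice of $\alpha>0$, possibly depending on the data,*

$$\liminf_{n\to\infty}\ \sup_{P\in\mathcal P}P\big(\|\hat\varphi-\varphi\|^2\ge cn^{-r(\delta)}\big)\ge c.$$

*When the first term attains the minimum in $r(\delta)$, (ii) holds for every estimator.*

The first exponent is the classical minimax one (compare Hall & Horowitz, 2007; Johannes, 2016). The unregularized weight attains it if and only if

$$\delta\le\delta^*=1-\frac1{2b}\cdot\frac{p+2a}{2p+2a}.$$

Beyond $\delta^*$ the exponent decreases continuously to zero, and the term $\tau_n^2/\alpha^2$ in (2.6) gives the exact worst-case rate.

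The trace condition reads $\delta<1-1/(2b)$, which is strictly stronger than $\delta\le\delta^*$. Between the two thresholds, a Gaussian instrument has $\|\Sigma^{-\delta/2}w\|=\infty$ almost surely. The true weight then cannot be applied to the data, yet its unregularized estimate gives the minimax rate. For example, with $a=b=p=1$ the trace condition stops at $\delta=1/2$, while $\delta^*=5/8$.

### 3.2 Central Limit Theorem

The expansion (2.5) can be refined for inner products. Fix $g\neq0$ in $\mathcal F$, and let $f_n=(\alpha+A)^{-1}g$ and $\sigma_n^2=n^{-1}\mathbb E(u^2\langle x,f_n\rangle^2)$.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold, with $0\le\delta<1$ and $\Omega\succeq c\Sigma$ for some $c>0$. If $\alpha\to0$, $v_n\to0$ and*

$$\alpha\tau_n(B_\alpha+v_n)\|f_n\|^2=o(\sigma_n^2),\tag{3.1}$$

*then $\langle\hat\varphi-\varphi_\alpha,g\rangle/\sigma_n$ converges in distribution to $N(0,1)$. In particular:*

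*(a) Condition (3.1) is automatic if $\operatorname{tr}\Sigma^{1-\delta}<\infty$ and $g\in\operatorname{Range}(A^{1/2})$.*

*(b) If $\delta\le1/2$, then $\tau_n=o(n^{-1/2})$. If moreover $g=Af$, $\tau_n/\alpha\to0$ and $\sqrt n\,\alpha\to0$, then $\sqrt n\langle\hat\varphi-\varphi,g\rangle$ converges in distribution to $N(0,\mathbb E(u^2\langle x,f\rangle^2))$.*

By (b), the square-root weight gives correctly centered root-$n$ limits for these functionals, whatever the spectrum of $\Sigma$.

## 4 Weighting operators built from residuals

Under heteroskedasticity one may prefer to estimate $\Omega$. Given a first-step estimator $\tilde\varphi$, let $\tilde u_i=y_i-\langle z_i,\tilde\varphi\rangle$ and $\Omega_n=\mathbb E_n(\tilde u^2w\otimes w)$. Let $\check\varphi$ minimize (2.1) with $\Omega_n$ in place of $\Sigma_n$. Small residuals now create very large weights. The next result shows that they need no trimming.

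**Theorem 4.1.** *Let Assumptions 1 and 2 hold, with $0\le\delta<1$, $\alpha\to0$ and $v_n\to0$. Suppose that the law of $u$ given $(z,w)$ has no atoms. Suppose also that $w$ is sub-Gaussian, in the sense that $\mathbb E\exp(\langle w,h\rangle^2/C)\le2$ for some $C$ and all $h$ with $\langle\Sigma h,h\rangle=1$. If $\tilde\varphi=\hat\varphi$, computed from the same sample with the same $\alpha$ and $\delta$, then*

$$\|\check\varphi-\varphi\|^2=O_p(B_\alpha+v_n).$$

Under these conditions $\check\varphi$ is consistent as in Corollary 2.1. It has the rate of Corollary 2.2 when $\beta\le1$ and $S$ has dense range. We do not prove an analogue of (2.5) for $\check\varphi$, and its rate in the other cases of that corollary is left open.

We finally consider $\delta=1$, with $w_1,\dots,w_n$ linearly independent. The weight $\Sigma_n^{-1}$ gives $Q=I$, that is, ridge regression of $y$ on $z$. The weight $\Omega_n^{-1}$ gives the criterion

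$$\mathbb E_n\{(y-\langle z,f\rangle)^2/\tilde u^2\}+\alpha\|f\|^2.\tag{4.1}$$

The instruments have again disappeared, but the limit is now that of the first step.

**Proposition 4.1.** *Let Assumptions 1 and 2 hold, and let $u$ have a continuous positive density given $z$. Suppose that $\tilde\varphi$ has nonzero residuals and converges in probability to some fixed $\varphi_0\in\mathcal F$, not necessarily equal to $\varphi$. For fixed $\alpha>0$, the minimizer of (4.1) converges in probability to $\varphi_0$.*

With a fixed penalty, the unregularized efficient second step therefore neither spoils a consistent first step nor repairs an inconsistent one.

## APPENDIX

## A Lemmas and proofs

We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm and $\mathcal N(\rho)=\operatorname{tr}\{\Sigma(\Sigma+\rho)^{-1}\}$. The sign $\lesssim$ hides constants that depend only on $\kappa$ and, from Section A.2 on, on the fixed parameters of the statement.

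For $0\le\delta\le1$, the map $X\mapsto X^\delta$ on positive operators is monotone and concave (Bhatia, 1997, Chapter V). In particular $\mathbb EX^\delta\preceq(\mathbb EX)^\delta$. For $0<\delta<1$, the measure $\mu(dt)=\pi^{-1}\sin(\pi\delta)t^{-\delta}dt$ on $(0,\infty)$ satisfies

$$\lambda^{-\delta}=\int(\lambda+t)^{-1}\mu(dt),\qquad\mu((0,\rho])\le\rho^{1-\delta}.$$

Let $\eta$ be a bounded linear image of $w$, or a mean square limit of such images, such as $x$. Minkowski's inequality, applied to its coordinates, gives $(\mathbb E\|\eta\|^4)^{1/2}\le\kappa\,\mathbb E\|\eta\|^2$. Hence, for any random vector $\zeta$,

$$\mathbb E\|(\mathbb E_n-\mathbb E)(\eta\otimes\zeta)\|_2^2\le\kappa n^{-1}\,\mathbb E\|\eta\|^2\,(\mathbb E\|\zeta\|^4)^{1/2}.\tag{A.1}$$

The first lemma is an instance of the small-ball method of Koltchinskii and Mendelson (2015). Put $q=1/(32\kappa^2)$ and $c_0=128/q^2$.

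**Lemma A.1.** *If $\mathcal N(\rho)\le4n/c_0$, then with probability at least $1-e^{-2q^2n}$,*

$$n^{-1}\sum_{i\in I}w_i\otimes w_i+t\succeq q(\Sigma+t)$$

*for all $t\ge\rho$ and all sets $I$ of at least $(1-q)n$ indices.*

*Proof.* Let $\mathcal H=\{h:\langle\Sigma h,h\rangle=1,\ \rho\|h\|^2\le1\}$ and $\chi_h=\min(\langle w,h\rangle^2,1)$. The Paley–Zygmund inequality gives $\mathbb E\chi_h\ge1/(8\kappa^2)=4q$ on $\mathcal H$. By symmetrization and contraction, with independent random signs $\epsilon_i$,

$$\mathbb E\sup_{\mathcal H}(\mathbb E-\mathbb E_n)\chi_h\le4\,\mathbb E\sup_{\mathcal H}\langle\mathbb E_n(\epsilon w),h\rangle\le4\sqrt{2\mathcal N(\rho)/n}\le q.$$

By the bounded differences inequality, $\inf_{\mathcal H}\mathbb E_n\chi_h\ge2q$ with the stated probability. Deleting at most $qn$ observations lowers this by at most $q$. This proves the claim in the directions where $\rho\|h\|^2\le\langle\Sigma h,h\rangle$. In the other directions, $t\|h\|^2\ge\langle(\Sigma+t)h,h\rangle/2$. ∎

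The second lemma is a form of the identity of Prager and Synge (1947).

**Lemma A.2.** *Let $X$ be a bounded operator, let $g=Xf_0+\zeta$, and let $\hat f$ minimize $\|g-Xf\|^2+\alpha\|f\|^2$. Then*

$$\|\hat f-f_0\|^2+\frac{\|g-X\hat f\|^2}\alpha=\min_\theta\big\{\|f_0-X^*\theta\|^2+\alpha\|\theta\|^2\big\}+\min_f\Big\{\|f\|^2+\frac{\|\zeta-Xf\|^2}\alpha\Big\}.$$

*The two minima equal $\alpha\langle f_0,(\alpha+X^*X)^{-1}f_0\rangle$ and $\langle\zeta,(\alpha+XX^*)^{-1}\zeta\rangle$.*

*Proof.* The values of the minima follow from their normal equations. We have $\hat f-f_0=(\alpha+X^*X)^{-1}(X^*\zeta-\alpha f_0)$ and $g-X\hat f=\alpha(\alpha+XX^*)^{-1}(Xf_0+\zeta)$. When the squares are expanded, the cross terms cancel and the remaining terms sum to those two values. ∎

The third lemma compares the estimated instrument $QK_n$ with the operator $X_nf=(\langle x_i,f\rangle)_i$.

**Lemma A.3.** *There is a random variable $\Delta_n$ with $\Delta_n^2=O_p(\tau_n)$, uniformly for fixed $\kappa$, such that*

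$$|\langle(QK_n-X_n)f,D\rangle|\le\Delta_n\|f\|\,\|D\|_Q\qquad(f\in\mathcal F,\ D\in\mathbb R^n).$$

*Proof.* For $\delta=0$, take $\Delta_n=\|T_n-T\|$ and use (A.1). Let $\delta>0$, and define

$$\Pi_t=(\Sigma+t)^{-1}T,\qquad E_t=T_n-(\Sigma_n+t)\Pi_t=(\mathbb E_n-\mathbb E)\{w\otimes(z-\Pi_t^*w)\}.$$

We have $(\mathbb E\|\Pi_t^*w\|^2)^{1/2}\le\sqrt\kappa\min(1,\kappa/t)$, which is $\mu$-integrable. Hence $x=\int\Pi_t^*w\,\mu(dt)$ almost surely. Since $Q=\int W_n(\Sigma_n+t)^{-1}W_n^*\,\mu(dt)$, we obtain

$$QK_n-X_n=\int W_n(\Sigma_n+t)^{-1}E_t\,\mu(dt).$$

By the Cauchy–Schwarz inequality, the claimed bound holds with $\Delta_n^2=\int\|(\Sigma_n+t)^{-1/2}E_t\|^2\mu(dt)$.

Choose $\rho$ with $\rho^{1-\delta}=c_0\tau_n$. Any point where the bracket defining $\tau_n$ is at most $2\tau_n$ lies below $\rho$. Therefore $\operatorname{tr}\{\Sigma(\Sigma+\rho)^{-\delta}\}\le2n\tau_n$. This implies $\mathcal N(\rho)\le2n/c_0$, so Lemma A.1 applies.

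For $t\le\rho$, we use $\|(\Sigma_n+t)^{-1/2}T_n\|\le\|K_n\|$ and

$$\mathbb E\|(\Sigma_n+t)^{1/2}\Pi_t\|_2^2=\|(\Sigma+t)^{-1/2}T\|_2^2\le\kappa.$$

This part of $\Delta_n^2$ thus has expectation at most $4\kappa\rho^{1-\delta}\lesssim\tau_n$.

For $t>\rho$, on the event of Lemma A.1, the integrand is at most $q^{-1}\|(\Sigma+t)^{-1/2}E_t\|_2^2$. By (A.1), this has expectation $\lesssim\mathcal N(t)/n\le2\mathcal N(t+\rho)/n$. Finally, $\int\mathcal N(t+\rho)\mu(dt)=\operatorname{tr}\{\Sigma(\Sigma+\rho)^{-\delta}\}\le2n\tau_n$. ∎

### A.1 Proof of Theorem 2.1

Choose $\rho$ with $\rho^{1-\delta}=c_0\alpha v_n$. As in the last proof, monotonicity in $\rho$ gives $\operatorname{tr}(\Sigma M_\rho^{-1})\le2nv_n$. We have $TT^*\preceq\kappa\Sigma$ and $(\Sigma+\rho)^\delta\preceq\rho^{\delta-1}(\Sigma+\rho)$, so

$$M_\rho\preceq\{\kappa+(c_0v_n)^{-1}\}(\Sigma+\rho),\qquad\mathcal N(\rho)\le2n(\kappa v_n+1/c_0).$$

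Lemma A.1 therefore applies for large $n$.

**Bound for $V_n$.** Let $F=S(\alpha+A)^{-1}$, so that $nV_n=\|\Sigma^{(1-\delta)/2}F\|_2^2$. Let $P_+$ be the spectral projection of $\Sigma$ on $(\rho,\infty)$, and let $P_-=I-P_+$. First,

$$\|\Sigma^{(1-\delta)/2}P_-F\|_2=\|\Sigma^{1-\delta}P_-\Gamma(\alpha+A)^{-1}\|_2\le\sqrt\kappa\,c_0v_n.$$

Next, let $J=\Sigma^{-\delta/2}P_+F$. Then $T^*J=S^*F-\Gamma^*\Sigma^{(1-\delta)/2}P_-F$ has norm $\lesssim1$. Also $\alpha\|(\Sigma+\rho)^{\delta/2}J\|^2\le2\alpha\|F\|^2\le1$. Hence $\|M_\rho^{1/2}J\|\lesssim1$, and $\|\Sigma^{1/2}J\|_2^2\lesssim\operatorname{tr}(\Sigma M_\rho^{-1})\le2nv_n$. Adding the two parts gives $V_n\lesssim v_n$.

We now apply Lemma A.2 with $X=\Sigma_n^{-\delta/2}T_n$, $f_0=\varphi$ and $\zeta=\Sigma_n^{-\delta/2}\varepsilon_n$. Its left side is that of (2.4).

**Bound for the first minimum (bias).** For a fixed $h$, the choice $\theta=\Sigma_n^{\delta/2}h$ bounds this minimum by $\|\varphi-T_n^*h\|^2+\alpha\langle\Sigma_n^\delta h,h\rangle$. By concavity, its expectation is at most

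$$\|\varphi-T^*h\|^2+\alpha\langle\Sigma^\delta h,h\rangle+\kappa^2n^{-1}\langle\Sigma h,h\rangle.\tag{A.2}$$

Take $h=\sum_{j\le k}\omega_j^{-\delta/2}\langle F\varphi,e_j\rangle e_j$ and let $k$ increase. The first two terms tend to $\|\varphi-\varphi_\alpha\|^2+\alpha\|F\varphi\|^2=B_\alpha$. The third is at most $\kappa^3V_n\lesssim v_n$.

**Bound for the second minimum (stochastic term).** By (A.1),

$$\mathbb E\|M_\rho^{-1/2}(T_n-T)\|_2^2+\mathbb E\|M_\rho^{-1/2}\varepsilon_n\|^2\lesssim v_n.$$

With probability tending to one, $\|(T_n-T)^*h\|\le\|M_\rho^{1/2}h\|/2$ for all $h$. The triangle inequality then gives $T_nT_n^*+\alpha(\Sigma+\rho)^\delta\succeq M_\rho/4$. We apply the last formula of Lemma A.2 to the operator $(\Sigma+\rho)^{-\delta/2}T_n$. It provides an $f$ such that

$$\|f\|^2+\alpha^{-1}\|(\Sigma+\rho)^{-\delta/2}(\varepsilon_n-T_nf)\|^2\le4\|M_\rho^{-1/2}\varepsilon_n\|^2=O_p(v_n).$$

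Lemma A.1 and monotonicity give $(\Sigma_n+\rho)^{-\delta}\preceq q^{-1}(\Sigma+\rho)^{-\delta}$. Use (2.7) with $D=U-K_nf$, whose norm is $O_p(1)$. It yields $\|f\|^2+\alpha^{-1}\|U-K_nf\|_Q^2=O_p(v_n)$, which proves (2.4).

**The expansion.** The normal equation is $\alpha\hat\varphi=K_n^*Q(Y-K_n\hat\varphi)$. With $R_n=(QK_n-X_n)^*(Y-K_n\hat\varphi)$, it can be rewritten as

$$\hat\varphi-\varphi_\alpha-L_n=(\alpha+A)^{-1}(X_n^*K_n-A)(\varphi-\hat\varphi)+(\alpha+A)^{-1}R_n.\tag{A.3}$$

By (A.1), $\|(\alpha+A)^{-1}(X_n^*K_n-A)\|^2=O_p(V_n)$, and $V_n\lesssim\tau_n/\alpha$. By Lemma A.3 and (2.4),

$$\|R_n\|^2=O_p\{\alpha\tau_n(B_\alpha+v_n)\}.\tag{A.4}$$

These bounds and (2.4) give (2.5). All constants depend only on $\kappa$. ∎

### A.2 Proof of Theorem 3.1

**Upper bound.** Here $Ae_j=j^{-2a-s}e_j$. Let $m=n^{r(\delta)/(2p)}$ and $\alpha=m^{-2a-s}$. The source condition holds with $\beta=2p/(2a+s)\le2$, so $\|\varphi-\varphi_\alpha\|^2\le m^{-2p}$. Moreover,

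$$nV_n\le\sum_{j\le m}j^{2a}+\alpha^{-2}\sum_{j>m}j^{-2a-2s}\lesssim m^{2a+1}\le nm^{-2p}.$$

If $s>1$, then $\tau_n\lesssim1/n$, and (2.3) gives

$$v_n\le n^{-1}\sum_j\frac{j^{-s}}{\alpha+j^{-2a-s}}\lesssim m^{-2p}.$$

We conclude as in the dense range case of Corollary 2.2.

If $s\le1$, take $\rho=n^{-2b}$ in the definition of $\tau_n$. This gives $\tau_n\lesssim n^{-s}+n^{-1}\sum_{j\le n}j^{-s}$, which has order $n^{-s}$ for $s<1$ and $n^{-1}\log n$ for $s=1$. In both cases $\tau_n/\alpha\lesssim m^{-p}$, and (2.6) applies.

For the lower bounds, let $u,\xi_1,\xi_2,\dots$ be independent standard normal variables. Put $w=\sum_jj^{-b}\xi_je_j$ and $z^0=\sum_jj^{-a}\xi_je_j$.

**Lower bound for $\delta\le\delta^*$.** This part is standard. Take $z=z^0$ and $m=\lceil n^{1/(2p+2a+1)}\rceil$. Consider the slopes $c_1m^{-p-1/2}\sum_{m<j\le2m}\eta_je_j$ with $\eta_j\in\{0,1\}$ and $c_1\le2^{-p}$. They satisfy Assumption 4, and the Kullback–Leibler divergences between the samples are at most $c_1^2m/2$. By the Varshamov–Gilbert bound, at least $2^{m/8}$ of them have mutual squared distances at least $c_1^2m^{-2p}/8$. For small $c_1$, Fano's method gives (ii) for every estimator (Tsybakov, 2009, Lemma 2.9 and Theorem 2.5).

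**Lower bound for $\delta>\delta^*$.** Now $s<1$. Put

$$m=\lceil n^{s/(p+2a+s)}\rceil,\qquad\epsilon=m^{-p},\qquad\alpha_0=12m^{-2a-s}.$$

Take $\varphi=\epsilon e_m$ and $z=z^0+ue_\ell$ with $\ell>m$. This distribution belongs to $\mathcal P$. We show that a small $\alpha$ produces an error in coordinate $\ell$, and a large $\alpha$ an error in coordinate $m$.

Let $Z_j=j^{-a}(\xi_{ij})_{i\le n}$ and $G_0=\sum_jZ_j\otimes Z_j$. Both $G_0$ and $Q$ are almost surely invertible, and $Y=\epsilon Z_m+U$. For fixed $n$, as $\ell\to\infty$, we have $K_ne_\ell\to U$ and $K_nK_n^*\to G_0+U\otimes U$ almost surely. Define

$$N=(\alpha Q^{-1}+G_0)^{-1},\qquad N'=(N^{-1}+U\otimes U)^{-1},\qquad d=\langle U,NU\rangle.$$

Then $N'U=NU/(1+d)$. By (2.2), the coordinates $\ell$ and $m$ of $\hat\varphi$ converge, uniformly in $\alpha>0$, to

$$t_1=\frac{d+\epsilon\langle Z_m,NU\rangle}{1+d},\qquad t_2=\epsilon\langle Z_m,N'Z_m\rangle+\frac{\langle Z_m,NU\rangle}{1+d}.$$

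We may choose $\ell=\ell_n$ so large that the approximation error is $o_p(\epsilon)$. The bounds below hold with probability tending to one.

*Case $\alpha\le\alpha_0$.* An $n\times4n$ standard Gaussian matrix has smallest singular value at least $\sqrt n/2$, except with probability $e^{-n/8}$ (Davidson & Szarek, 2001, Theorem II.13). Hence $G\succeq(4n)^{-2b}I/4$ and $\|Q^{-1}\|\lesssim n^s$. Since $\alpha_0n^s\lesssim m^p$ and $\|G_0\|=O_p(1)$,

$$d\ge\|U\|^2/\|\alpha_0Q^{-1}+G_0\|\gtrsim\epsilon.$$

The inequality $Z_m\otimes Z_m\preceq G_0$ implies $|\langle Z_m,NU\rangle|\le\sqrt d$. Thus $t_1\ge(d-\epsilon\sqrt d)/(1+d)\gtrsim\epsilon$ for all $\alpha\le\alpha_0$, whereas $\langle\varphi,e_\ell\rangle=0$.

*Case $\alpha>\alpha_0$.* Apply Lemma A.3 to the model with covariate $z^0$, with $f=e_m$ and $D=Z_m$. There $X_ne_m=m^{-s}Z_m$, so

$$\|Z_m\|_Q^2\le2m^{-s}\|Z_m\|^2+\Delta_n^2=m^{-2a-s}\{2+o_p(1)\}\le\alpha_0/4.$$

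Since $N'\preceq Q/\alpha_0$, the first term of $t_2$ is at most $\epsilon/4$.

For the second term, note that $\partial_\alpha N=-Q^{1/2}(\alpha+Q^{1/2}G_0Q^{1/2})^{-2}Q^{1/2}$, that $N\to0$ as $\alpha\to\infty$, and that $U$ is independent of the $\xi_{ij}$. Integrating the derivative gives

$$\mathbb E\Big(\sup_{\alpha>\alpha_0}|\langle Z_m,NU\rangle|\ \Big|\ \xi\Big)\le\int_{\alpha_0}^\infty\frac{\|Q\|^{1/2}\|Z_m\|_Q}{\sqrt n\,\alpha^2}\,d\alpha=O_p\{(n\alpha_0)^{-1/2}\}.$$

Because $\delta>\delta^*$, we have $m^{2p+2a+1}\lesssim n$. Hence $(n\alpha_0)^{-1}\lesssim\epsilon^2m^{s-1}=o(\epsilon^2)$. Thus $t_2\le\epsilon/2$ for all $\alpha>\alpha_0$, whereas $\langle\varphi,e_m\rangle=\epsilon$.

The two cases give $\inf_{\alpha>0}\|\hat\varphi-\varphi\|^2\gtrsim\epsilon^2\gtrsim n^{-r(\delta)}$. ∎

### A.3 Proof of Theorem 3.2

Let $\zeta_n$ be $\langle x,f_n\rangle$ normalized to have second moment one. Then $\mathbb E\zeta_n^4\le\kappa^2$ and $\mathbb E(u^2\zeta_n^2)\ge c$. For any event $\mathcal E$,

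$$\mathbb E(u^2\zeta_n^2\mathbf 1_{\mathcal E})\le\kappa\{\mathbb E(u^4\mathbf 1_{\mathcal E})\}^{1/2}.$$

So $u^2\zeta_n^2$ is uniformly integrable, and Lindeberg's theorem shows that $\langle L_n,g\rangle/\sigma_n$ is asymptotically $N(0,1)$.

Take the inner product of (A.3) with $g$. By (A.1) and (2.4), the first term is bounded by

$$\|(X_n^*K_n-A)^*f_n\|\,\|\hat\varphi-\varphi\|=O_p(\sigma_n)\,o_p(1).$$

The second is bounded by $\|f_n\|\,\|R_n\|$, which is $o_p(\sigma_n)$ by (A.4) and (3.1). This proves the limit.

Next, $\mathbb E(\langle x,f_n\rangle\langle z,g\rangle)=\langle Af_n,g\rangle\to\|g\|^2$, so $n\sigma_n^2$ stays away from zero. In case (a), $\alpha\|f_n\|^2$ and $n\tau_n$ are bounded, and (3.1) follows.

In case (b), $\tau_n\le\kappa/n$ if $\delta=0$. For $\delta>0$, take $\rho=\eta/n$ with $\eta>0$ fixed. Dominated convergence gives $\rho^\delta\operatorname{tr}\{\Sigma(\Sigma+\rho)^{-\delta}\}\to0$, so $\limsup n^{1-\delta}\tau_n\le\eta^{1-\delta}$. As $\eta$ is arbitrary, $\tau_n=o(n^{\delta-1})=o(n^{-1/2})$. Finally, $f_n\to f$, $\alpha\tau_n=o(1/n)$ and $\langle\varphi-\varphi_\alpha,g\rangle=\alpha\langle\varphi,f_n\rangle=o(n^{-1/2})$. ∎

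### A.4 Proof of Theorem 4.1

The residual vector $\tilde U=\alpha(\alpha+K_nK_n^*Q)^{-1}Y$ is an invertible linear image of $Y$, with coefficients depending only on the $(z_i,w_i)$. Almost surely no residual vanishes, so $\Omega_n$ and $\Sigma_n$ have the same range. Let $\rho$ be as in Section A.1. The bounds below hold with probability tending to one.

Choose $0<\eta\le1$ with $P(|u|\le2\eta)\le q/2$. Since $\hat\varphi$ is consistent, at most $qn$ residuals are smaller than $\eta$ in absolute value. Lemma A.1 then gives $\Omega_n+\rho\succeq\eta^2q(\Sigma+\rho)$.

For a centered sub-Gaussian vector whose covariance has norm at most one and trace at most $n$, the sample covariance has norm $\lesssim1$ with probability at least $1-e^{-n}$ (Koltchinskii & Lounici, 2017, Theorem 9). Applied to $(\Sigma+\rho)^{-1/2}w$ multiplied by a random sign, this gives $\Sigma_n+\rho\preceq C(\Sigma+\rho)$. By monotonicity, $(\Omega_n+\rho)^{-\delta}\preceq C'(\Sigma_n+\rho)^{-\delta}$.

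Apply Lemma A.2 with $X=\Omega_n^{-\delta/2}T_n$, $f_0=\hat\varphi$ and $\zeta=\Omega_n^{-\delta/2}W_n^*\tilde U$. The second minimum is at most $\|\zeta\|^2/\alpha$. Use (2.7) for the instruments $\tilde u_iw_i$ and the vector $D=(1,\dots,1)$. Together with (2.4), it gives

$$\|\zeta\|^2\le\|(\Omega_n+\rho)^{-\delta/2}W_n^*\tilde U\|^2+\rho^{1-\delta}\lesssim\|\tilde U\|_Q^2+\alpha v_n=O_p\{\alpha(B_\alpha+v_n)\}.$$

For any $h$, the first minimum is at most

$$2\|\hat\varphi-\varphi\|^2+2\|\varphi-T_n^*h\|^2+\alpha\langle\Omega_n^\delta h,h\rangle.$$

When $\|\hat\varphi-\varphi\|\le1$, we have $\Omega_n\preceq\bar\Omega_n=2\,\mathbb E_n\{(u^2+\|z\|^2)w\otimes w\}$. Since $\mathbb E\bar\Omega_n\preceq4\kappa^2\Sigma$, monotonicity and concavity give $\mathbb E\bar\Omega_n^\delta\preceq4\kappa^2\Sigma^\delta$. The argument following (A.2) therefore bounds the first minimum by $O_p(B_\alpha+v_n)$. Hence $\|\check\varphi-\hat\varphi\|^2=O_p(B_\alpha+v_n)$, and (2.4) concludes. ∎

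### A.5 Proof of Proposition 4.1

Let $\tilde\varphi+d$ be the minimizer, and put $t_i=\langle z_i,d\rangle/\tilde u_i$. The first-order condition in the direction $d$ is

$$\mathbb E_nt^2+\alpha\|d\|^2=\mathbb E_nt-\alpha\langle\tilde\varphi,d\rangle.\tag{A.5}$$

It implies $\mathbb E_nt^2+\alpha\|d\|^2\le1+\alpha\|\tilde\varphi\|^2$. So, for some constant $R$, we have $\mathbb E_nt^2\le R$ and $\|d\|\le R$ with probability tending to one.

Let $u_0=y-\langle z,\varphi_0\rangle$ and $\Lambda_\eta=\mathbb E\{z\otimes z/(u_0^2+\eta)\}$ for $\eta>0$. The law of large numbers and a Lipschitz bound show that $\mathbb E_n\{z\otimes z/(\tilde u^2+\eta)\}\to\Lambda_\eta$ in norm, in probability. With probability tending to one, $d$ therefore lies in

$$\mathcal K_\eta=\{f:\|f\|\le R,\ \langle\Lambda_\eta f,f\rangle\le R+1\}.$$

These sets are weakly compact and decrease as $\eta\downarrow0$. Their intersection is $\{0\}$, because $\mathbb E(u_0^{-2}\mid z)=\infty$ and, $T$ being injective, $P(\langle z,f\rangle\ne0)>0$ for $f\neq0$.

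The function $f\mapsto\mathbb E\langle z,f\rangle^2+|\langle\varphi_0,f\rangle|$ is weakly continuous on bounded sets. Its supremum over $\mathcal K_\eta$ thus tends to zero with $\eta$. It follows that $\|K_nd\|\to0$ and $\langle\tilde\varphi,d\rangle\to0$ in probability. Finally, for each $\eta>0$,

$$|\mathbb E_nt|\le\frac{\|K_nd\|}\eta+\{R\,\mathbb E_n\mathbf 1_{|\tilde u|\le\eta}\}^{1/2}\le\{R\,P(|u_0|\le2\eta)\}^{1/2}+o_p(1).$$

The right side of (A.5) therefore tends to zero in probability, and so does $\|d\|$. ∎
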